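# Sharp error bounds for adaptive particle approximations of the Gibbs posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential Monte Carlo (SMC) approximations of the Gibbs posterior in which a surrogate replaces an expensive loss function. Zou, Mukherjee, Antil and Aquino bounded the error of this method for arbitrary invariant mutation kernels, with constants exponential in the number of iterations and in the loss weight. We determine the correct constant. With $m$ particles the sampling error is at most $2\sqrt{\Lambda/m}$, where $\Lambda=\sum_s(1+\chi^2(\rho\|\rho_s))$ is a sum over the intermediate distributions. The factor 2 is optimal, and the proof shows that no invariant mutation can increase the variance of the estimated normalizing constant.

We then allow the surrogate to be retrained on the particles in an arbitrary way. The rate $\sqrt{\Lambda/m}$ persists, and accuracy is needed only at the points where the surrogate is evaluated. Finally, we prove a finite-sample bound when the surrogate, the step sizes and the proposals are all chosen from the same particles. None of the results assumes that the kernels mix.

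## 1. Introduction

In an inverse problem governed by a partial differential equation (PDE), each comparison of a parameter with the data costs one PDE solve. The Gibbs posterior [5] turns such a comparison, given by a loss $l$ with weight $W$, into a distribution $\rho\propto e^{-Wl}\rho_0$. Zou, Mukherjee, Antil and Aquino [23] approximate it by an SMC sampler [13, 18] whose particles also train a reduced basis surrogate $\bar l$.

Our main contribution is to give their error bound its optimal sampling constant and to extend it to the adaptive algorithm. For $m$ particles and a schedule $0=W_0<\dots<W_N=W$, the final theorem of [23, §6.1] states that

$$
h(\bar\rho^E,\rho)\le \frac1{\sqrt m}\sum_{s=0}^N6^{N-s}e^{(W-W_s)C_{\bar l}}
+2Ce^{WC_l}W\varepsilon
+2e^{WC_l+W\max\{C_l,C_{\bar l}\}}\rho[\Xi_\varepsilon^\perp]. \tag{1.1}
$$

Here $h$ is the root mean square error over bounded test functions, $C_l$ and $C_{\bar l}$ bound the two losses, and $\Xi_\varepsilon^\perp$ is the set where they differ by more than $\varepsilon$. The constants are exponential, and the last term involves the unknown posterior. The proof also treats the surrogate, the schedule and the kernels as fixed, although the algorithm computes all three from the particles.

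The first term of (1.1) comes from iterating a one-step estimate, as in [4]. Feynman–Kac methods [6, 12, 22] do better. When only invariance is assumed, they yield constants polynomial in $N$ and in the suprema of the density ratios along the schedule. For plain importance sampling, the supremum can be replaced by a second moment [1]. Neal [21] noted that annealing with kernels that do nothing reduces to importance sampling, and an asymptotic worst-case comparison with direct simulation is known for multilevel splitting [7]. Bounds in terms of $\chi^2$-divergences between consecutive distributions are proved in [19, 20] under mixing assumptions. They can be much smaller than ours when the kernels mix rapidly, but they do not apply under the hypotheses of (1.1).

Less is known about adaptive methods. Limit theorems for adaptive schedules and proposals appear in [3]. Giraud and Del Moral [16] describe the nonasymptotic analysis of adaptive models as open, and treat a simplified model that uses the limiting kernels. Finite-sample bounds for adaptive schedules are given in [20], with exact likelihoods and rapidly mixing kernels. Inexact weights are studied in [15] under ergodicity assumptions. For surrogates trained during the run, consistency is proved in [8] for an idealized algorithm with exact sampling.

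We prove three bounds, in increasing order of adaptivity.

1. For a fixed surrogate, Theorem 4.4 improves every term of (1.1) and allows unbounded losses. Its sampling term is optimal (Proposition 4.5).
2. For a surrogate trained arbitrarily on the particles, Theorem 5.3 gives the same sampling term up to a universal factor. The term $\rho[\Xi_\varepsilon^\perp]$ disappears.
3. Theorem 6.3 also allows adaptive step sizes and proposals. To our knowledge, it is the first finite-sample bound that covers all three forms of adaptation in one run.

The last two results require the surrogate tolerance to be enforced at proposed points as well as at current particles.

## 2. The Gibbs posterior and its tempering path

Let $\rho_0$ be a prior on a Borel set $\Xi\subseteq\mathbb R^M$, and let $l:\Xi\to[0,\infty)$ be measurable. We write $\mu[f]=\int f\,d\mu$, and $\mu[A]$ for the measure of a set. As in [23], random probability measures are compared by

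$$
h(\mu,\mu')=\sup_{|f|\le1}\big(\mathbb E|\mu[f]-\mu'[f]|^2\big)^{1/2}\le2 .
$$

Put $Z(w)=\rho_0[e^{-wl}]$. For a schedule $0=W_0<\dots<W_N=W$ with $N\ge1$, set $\Delta_t=W_t-W_{t-1}$, $Z_t=Z(W_t)$ and

$$
\rho_t=\frac{e^{-W_tl}}{Z_t}\rho_0,\qquad
g_t=\frac{d\rho_t}{d\rho_{t-1}}=\frac{Z_{t-1}}{Z_t}e^{-\Delta_tl},\qquad
r_{s,t}=\frac{d\rho_t}{d\rho_s}=g_{s+1}\cdots g_t .
$$

The Gibbs posterior is $\rho=\rho_N$. Our bounds involve

$$
\kappa_s=\rho_s[r_{s,N}^2]=\frac{Z(W_s)Z(2W-W_s)}{Z(W)^2},\qquad
\Lambda=\sum_{s=0}^N\kappa_s,\qquad
B=\frac{e^{-W\inf l}}{Z(W)} .
$$

Thus $\kappa_s=1+\chi^2(\rho\|\rho_s)$ and $B=\sup r_{0,N}$. Since $1\le\kappa_s\le\sup r_{s,N}\le B$, we have $N+1\le\Lambda\le(N+1)B$.

These quantities typically grow polynomially in $W$. If $\rho_0[l\le\inf l+u]\ge cu^k$ for $0<u\le1$, then taking $u=1/W$ gives $B\le eW^k/c$ for $W\ge1$. One may take $k=M/2$ if $l$ is $C^2$ near an interior global minimizer and the prior density is bounded away from zero there.

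## 3. Surrogate error

Let $\bar l:\Xi\to[0,\infty)$ be a fixed surrogate, and define $\bar\rho_t$, $\bar\rho$, $\bar\kappa_s$ and $\bar\Lambda$ by using $\bar l$ in place of $l$. For $\varepsilon>0$, let $\Xi_\varepsilon=\{|l-\bar l|\le\varepsilon\}$ be the feasible set of [11, 23], with complement $\Xi_\varepsilon^\perp$. The next lemma applies a known bound on total variation by the Hilbert projective metric (see [10]) on this set.

**Lemma 3.1.** *We have $h(\rho,\bar\rho)\le2\tanh(W\varepsilon/2)+2\max\{\rho[\Xi_\varepsilon^\perp],\bar\rho[\Xi_\varepsilon^\perp]\}$.*

*Proof.* Call the maximum $p$; we may assume $p<1$. Let $\mu,\bar\mu$ be $\rho,\bar\rho$ conditioned on $\Xi_\varepsilon$, and let $R=e^{2W\varepsilon}$. The density $u=d\bar\mu/d\mu$ has mean one and takes values in an interval $[b,Rb]$. By convexity,

$$
\mu[(u-1)_+]\le\frac{(Rb-1)(1-b)}{(R-1)b}
=\frac{R+1-Rb-1/b}{R-1}\le\frac{\sqrt R-1}{\sqrt R+1}=\tanh\frac{W\varepsilon}2 .
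$$

Since $\rho\ge(1-p)\mu$ and $\bar\rho\ge(1-p)\bar\mu$, the measure $\rho\wedge\bar\rho$ has mass at least $(1-p)(1-\tanh(W\varepsilon/2))$. Finally, $h(\rho,\bar\rho)=2-2(\rho\wedge\bar\rho)[\Xi]$. ∎

## 4. Particle approximation with a fixed surrogate

We first work with the loss $l$ and a fixed schedule. For each $t$, let $K_t$ be any Markov kernel with $\rho_tK_t=\rho_t$. Put $Q_tu=g_tK_tu$, so that $\rho_{t-1}[Q_tu]=\rho_t[u]$.

The sampler draws $\xi_1^0,\dots,\xi_m^0$ independently from $\rho_0$. Iteration $t$ resamples multinomially with weights proportional to $g_t$, and then moves the particles independently by $K_t$. Let $\rho_t^E$ be the empirical measure of the resulting particles $\xi_i^t$, and set

$$
\Gamma_t=\Big(\prod_{s=1}^t\rho_{s-1}^E[g_s]\Big)\rho_t^E .
$$

Given the past, the $\xi_i^t$ are independent with common law $u\mapsto\Gamma_{t-1}[Q_tu]/\Gamma_{t-1}[g_t]$, and $\Gamma_t[1]=\Gamma_{t-1}[g_t]$. Hence $\mathbb E\,\Gamma_t[u]=\rho_t[u]$. In particular, $Z(W)\Gamma_N[1]$ is the usual unbiased estimate of $Z(W)$.

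### 4.1. A comparison of mutation kernels

Call $v$ *monotone* if it is a bounded, nonnegative, nonincreasing function of $l$. Each $g_t$ is monotone, and so is a product of monotone functions. For bounded $u$ and monotone $v$, write $u\preceq_tv$ if

$$
\rho_t[(|u|-c)_+]\le\rho_t[(v-c)_+]\qquad\text{for all }c\ge0 .
$$

This is the increasing convex order under $\rho_t$. The tools in the next proof are classical: stop-loss splitting for comonotone variables [14] and rearrangement inequalities [2, Ch. 2]. What matters here is that the order survives the change of measure from $\rho_t$ to $\rho_{t-1}$.

**Lemma 4.1.**

*(i) If $u\preceq_tv$, then $Q_tu\preceq_{t-1}g_tv$.*

*(ii) If $u_1\preceq_tv_1$ and $u_2\preceq_tv_2$, then $u_1u_2\preceq_tv_1v_2$.*

*Proof.* (i) Jensen's inequality and invariance give $y:=|K_tu|\preceq_tv$. Fix $c\ge0$ and put $d=c/g_t$, a nondecreasing function of $l$. Comparing $l(\xi)$ with $l(\xi')$ shows that $\min(v,d)(\xi)\le\max(v,d)(\xi')$ for all $\xi,\xi'$. Therefore the constant $b=\sup\min(v,d)$ lies between $v$ and $d$ at every point, and

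$$
(v-d)_+=(v-b)_++(b-d)_+ .
$$

It follows that

$$
\begin{aligned}
\rho_{t-1}[(g_ty-c)_+]&=\rho_t[(y-d)_+]\le\rho_t[(y-b)_+]+\rho_t[(b-d)_+]\\
&\le\rho_t[(v-d)_+]=\rho_{t-1}[(g_tv-c)_+].
\end{aligned}
$$

(ii) Let $u^*$ be the nonincreasing rearrangement on $(0,1)$ of $|u|$ under $\rho_t$. The identity $\int_0^xu^*=\min_{c\ge0}\{cx+\rho_t[(|u|-c)_+]\}$ gives $\int_0^xu_i^*\le\int_0^xv_i^*$ for all $x$. Every nonnegative nonincreasing $F$ is, almost everywhere, a mixture of indicators of intervals $(0,x)$. Hence $\int u_i^*F\le\int v_i^*F$ for such $F$.

Let $A=\{|u_1u_2|>c\}$ and $x=\rho_t[A]$. The Hardy–Littlewood inequality and two uses of the last observation give

$$
\rho_t[|u_1u_2|\mathbf 1_A]\le\int_0^xu_1^*u_2^*\le\int_0^xv_1^*u_2^*\le\int_0^xv_1^*v_2^* .
$$

Both $v_i$ are nonincreasing in $l$, so $v_1^*v_2^*$ has the distribution of $v_1v_2$. Subtracting $cx$ yields $\rho_t[(|u_1u_2|-c)_+]\le\rho_t[(v_1v_2-c)_+]$. ∎

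Let $\omega=1-1/m$ and $S_t(u,u')=\mathbb E\big(\Gamma_t[u]\Gamma_t[u']\big)$. Separating equal and distinct particle indices gives the recursion underlying [6]:

$$
\begin{aligned}
S_0(u,u')&=\omega\rho_0[u]\rho_0[u']+\tfrac1m\rho_0[uu'],\\
S_t(u,u')&=\omega S_{t-1}(Q_tu,Q_tu')+\tfrac1mS_{t-1}\big(g_t,Q_t(uu')\big).
\end{aligned}\tag{4.1}
$$

**Lemma 4.2.** *If $u\preceq_tv$ and $u'\preceq_tv'$, then*

$$
S_t(u,u')\le\omega^{t+1}\rho_t[u]\rho_t[u']+\frac1m\sum_{s=0}^t\omega^s\rho_s[r_{s,t}^2vv'] .
$$

*Equality holds if $u=v$, $u'=v'$ and all kernels are the identity.*

*Proof.* Put $R_t(u,u')=S_t(u,u')-\omega^{t+1}\rho_t[u]\rho_t[u']$. Lemma 4.1(ii) with $c=0$ gives $\rho_t[uu']\le\rho_t[vv']$, which settles $t=0$. For $t\ge1$, (4.1) becomes

$$
R_t(u,u')=\omega R_{t-1}(Q_tu,Q_tu')+\frac1mR_{t-1}\big(g_t,Q_t(uu')\big)+\frac{\omega^t}m\rho_t[uu'] .
$$

By Lemma 4.1, the two pairs of arguments of $R_{t-1}$ are dominated by $(g_tv,g_tv')$ and $(g_t,g_tvv')$. Both of these pairs have product $g_t^2vv'$. By induction, each value of $R_{t-1}$ is therefore at most $m^{-1}\sum_{s<t}\omega^s\rho_s[r_{s,t}^2vv']$. Since $\omega+1/m=1$, the bound follows. In the stated special case every step is an equality. ∎

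### 4.2. Accuracy of the particle approximation

**Theorem 4.3.** *For all $m\ge1$ and all invariant kernels,*

$$
\operatorname{Var}\Gamma_N[1]\le\frac1m\sum_{s=0}^N\Big(1-\frac1m\Big)^s(\kappa_s-1),
$$

*with equality for identity kernels. Moreover, $h(\rho_N^E,\rho)\le2\sqrt{\Lambda/m}$.*

*Proof.* If $|f|\le1$, then $f\preceq_N1$. Lemma 4.2 and the identity $1-\omega^{N+1}=m^{-1}\sum_{s=0}^N\omega^s$ give

$$
\operatorname{Var}\Gamma_N[f]\le\frac1m\sum_{s=0}^N\omega^s(\kappa_s-\rho[f]^2)\le\frac\Lambda m .
$$

Taking $f=1$ proves the first assertion. For the second, apply Minkowski's inequality to

$$
\rho_N^E[f]-\rho[f]=(\Gamma_N[f]-\rho[f])+\rho_N^E[f]\,(1-\Gamma_N[1]).\qquad∎
$$

We can now state the improved form of (1.1).

**Theorem 4.4.** *Let $\bar\rho^E$ be the output of the sampler with a fixed surrogate $\bar l$ and arbitrary $\bar\rho_t$-invariant kernels. For all $m\ge1$ and $\varepsilon>0$,*

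$$
h(\bar\rho^E,\rho)\le2\sqrt{\frac{\bar\Lambda}m}+2\tanh\frac{W\varepsilon}2
+2\max\{\rho[\Xi_\varepsilon^\perp],\bar\rho[\Xi_\varepsilon^\perp]\}.
$$

*Proof.* Apply Theorem 4.3 to $\bar l$, and use Lemma 3.1 and the triangle inequality. ∎

For bounded losses we have $\bar\kappa_s\le e^{(W-W_s)C_{\bar l}}$ and $d\bar\rho/d\rho\le e^{W(C_l+C_{\bar l})}$. Theorem 4.4 therefore implies (1.1) term by term, with $C=1/2$. The next result shows how little room is left in the sampling term.

**Proposition 4.5.** *For every nonatomic prior, every loss and every schedule, identity kernels give*

$$
\liminf_{m\to\infty}\sqrt m\,h(\rho_N^E,\rho)\ge\sqrt\Lambda .
$$

*Furthermore, no universal constant smaller than 2 can replace the factor 2 in Theorem 4.3.*

*Proof.* For bounded positive $g_t$ and bounded $f$, the central limit theorem for SMC [9, 12] states that $\sqrt m(\rho_N^E[f]-\rho[f])$ converges in law to a centered Gaussian with variance

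$$
V(f)=\sum_{s=0}^N\rho_s\big[(Q_{s+1}\cdots Q_N(f-\rho[f]))^2\big].
$$

Hence $\liminf mh^2\ge V(f)$ when $|f|\le1$. For identity kernels, $V(f)=\sum_s\rho_s[r_{s,N}^2(f-\rho[f])^2]$. Choosing $f$ with values $\pm1$ and $\rho[f]=0$ gives $V(f)=\Lambda$.

For the second claim, take $N=1$ and a set $A$ with $\rho_0[A]=p^3$. Let $l$ vanish on $A$ and be constant elsewhere, with the constant chosen so that $\rho[A]=p$. Then $\Lambda\le1/p+2$, whereas $V(2\mathbf 1_A-1)\ge4(1-p)^2/p$. Let $p\to0$. ∎

## 5. Sequential Monte Carlo with a surrogate trained on the particles

When the surrogate changes during the run, the mutation step no longer preserves a fixed distribution. The particles also influence one another through the training set. We handle both effects by enclosing each particle in a random set that does not depend on the surrogate values used to move it.

### 5.1. The method

From now on, $\rho_0$ has a positive density on $\Xi$ with respect to Lebesgue or counting measure. Let $q_\zeta(x,y)$, $\zeta\in\mathcal Z$, be a jointly measurable family of proposal densities. Proposals outside $\Xi$ are rejected.

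**Algorithm 1.** Draw $\xi_1^0,\dots,\xi_m^0$ independently from $\rho_0$. For $t=1,2,\dots$, do the following, and stop after the iteration $N$ in which $W_N=W$.

1. Obtain approximations $\bar l_i$ of $l(\xi_i^{t-1})$. Choose $W_t\in(W_{t-1},W]$ and $\zeta_t\in\mathcal Z$.
2. Resample multinomially with weights proportional to $e^{-\Delta_t\bar l_i}$.
3. Apply $I\ge1$ Metropolis–Hastings steps to each particle, with proposal $q_{\zeta_t}$ and target $\rho_t$. In each acceptance ratio, replace the two loss values by approximations. Call the resulting particles $\xi_i^t$.

Write $\bar\rho_t^E$ for their empirical measure, and $\bar\rho^E=\bar\rho_N^E$. Let $\mathcal G_t$ contain the whole history before step 2 of iteration $t$, including the random numbers already used, and let $\mathcal G_0$ be trivial. Steps 2 and 3 use fresh random numbers, independent of $\mathcal G_t$.

**Assumption 1.** *There is a constant $\delta\ge0$ such that every approximation $\bar l$ used for a value $l(\xi)$ in iteration $t$ satisfies $W_t|\bar l-l(\xi)|\le\delta$.*

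Nothing else is assumed about the surrogate. It may depend on all particles and proposals drawn so far, change after every evaluation, and be arbitrarily inaccurate elsewhere. Given a rigorous error indicator, the refinement procedure of [23] with tolerance $\varepsilon$ ensures Assumption 1 with $\delta=W\varepsilon$, provided it is also applied to the points used in step 3.

It is convenient to scale the weights as $y_i^t=e^{-\Delta_t\bar l_i-\delta}$. Then

$$
e^{-2\delta}e^{-\Delta_tl(\xi_i^{t-1})}\le y_i^t\le e^{-\Delta_tl(\xi_i^{t-1})}\le1. \tag{5.1}
$$

We put $\widehat Z_t=\prod_{s=1}^t\big(m^{-1}\sum_iy_i^s\big)$, with $\widehat Z_0=1$.

### 5.2. Envelopes for the particles

Fix $\eta\ge0$. Say that $\zeta$ is *$\eta$-close* to $\zeta^\circ$ if $e^{-\eta}q_{\zeta^\circ}\le q_\zeta\le e^\eta q_{\zeta^\circ}$ on $\Xi\times\Xi$. A *design* consists of deterministic weights $0<w_1<\dots<w_n\le W$ and parameters $\zeta_1^\circ,\dots,\zeta_n^\circ$.

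Fix a design, and let $\rho_t,g_t,Z_t$ refer to its schedule. Let $E_t\in\mathcal G_t$ be the event that the run has at least $t$ iterations and that, for all $s\le t$, we have $W_s=w_s$ and $\zeta_s$ is $\eta$-close to $\zeta_s^\circ$. On $E_t$, put $c_t=\widehat Z_t/Z_t$ and $\Gamma_t=c_t\bar\rho_t^E$. If $\Psi_t$ is the resampling distribution in step 2, then (5.1) gives

$$
e^{-2\delta}\Gamma_{t-1}[g_tu]\le c_t\Psi_t[u]\le\Gamma_{t-1}[g_tu]\qquad(u\ge0). \tag{5.2}
$$

Let $a=2\delta+\eta$. Define the kernel of accepted moves on $\Xi$, and two perturbations of the Metropolis kernel, by

$$
A_t(x,dy)=\min\Big\{q_{\zeta_t^\circ}(x,y),\frac{\rho_t(y)}{\rho_t(x)}q_{\zeta_t^\circ}(y,x)\Big\}dy,
\qquad
P_t^\pm u=e^{\pm a}A_tu+(1-e^{\mp a}A_t1)_+u .
$$

We have $P_t^-\le P_t^+$ and $P_t^-1\le1$. Detailed balance gives $\rho_t[A_tu]=\rho_t[uA_t1]$, and hence

$$
\rho_tP_t^+\le(1+2\sinh a)\rho_t,\qquad \rho_tP_t^-\ge(1-2\sinh a)\rho_t. \tag{5.3}
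$$

**Lemma 5.1.** *Let $X_1,\dots,X_m$ be the resampled particles in iteration $t$. On $E_t$ there are finite random multisets $T_i\ni\xi_i^t$ such that the pairs $(X_i,T_i)$ are i.i.d. given $\mathcal G_t$ and, for $u\ge0$,*

$$
\mathbb E\Big[\sum_{x\in T_i}u(x)\,\Big|\,\mathcal G_t,X_i\Big]\le(P_t^+)^Iu(X_i),\qquad
\mathbb E\Big[\min_{T_i}u\,\Big|\,\mathcal G_t,X_i\Big]\ge(P_t^-)^Iu(X_i).
$$

*Proof.* Realize move $k$ of particle $i$ by independent uniform variables $V_{ik},U_{ik}$. From a state $x$, the proposal is a measurable function $y=F_{\zeta_t}(x,V_{ik})$. It is accepted if $U_{ik}$ is at most the computed acceptance probability. By Assumption 1, this probability lies between $e^{-2\delta}\alpha(x,y)$ and $e^{2\delta}\alpha(x,y)$, where $\alpha$ is the exact acceptance probability.

Start from the multiset $\{X_i\}$. At move $k$, replace each element $x$, whose proposal is $y=F_{\zeta_t}(x,V_{ik})$, by

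- $y$, if $U_{ik}\le e^{-2\delta}\alpha(x,y)$;
- $x$, if $U_{ik}>e^{2\delta}\alpha(x,y)$;
- both $x$ and $y$, otherwise.

Let $T_i$ be the result after $I$ moves. It contains $\xi_i^t$, whatever approximations were used. Given $\mathcal G_t$, it depends only on $X_i$ and $(V_{ik},U_{ik})_k$, so the pairs are i.i.d.

On $E_t$, the kernel $q_{\zeta_t}(x,y)\alpha(x,y)\,dy$ lies between $e^{-\eta}A_t$ and $e^\eta A_t$. The expected sum of $u$ over the successors of $x$ is therefore at most $P_t^+u(x)$. Restricted to the event that there is exactly one successor, this expectation is at least $P_t^-u(x)$. Iterate both estimates, bounding $\min_{T_i}u$ below by zero if any split occurs. ∎

This construction resembles the bounding chains used in perfect simulation [17].

Given $0\le\phi\le1$, define $\psi_n^\pm=\phi$ and

$$
\psi_{t-1}^+=g_t\min\{Z_t/Z_n,\,(P_t^+)^I\psi_t^+\},\qquad
\psi_{t-1}^-=e^{-2\delta}g_t(P_t^-)^I\psi_t^- .
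$$

Since $g_t\le Z_{t-1}/Z_t$ and $P_t^-1\le1$, induction gives $0\le\psi_t^\pm\le Z_t/Z_n$. Put

$$
L_{-1}^\pm=\rho_0[\psi_0^\pm],\quad L_t^\pm=\Gamma_t[\psi_t^\pm],\quad
Y_{t,i}^+=c_t\max_{T_i}\psi_t^+,\quad Y_{t,i}^-=c_t\min_{T_i}\psi_t^- ,
$$

where $T_i=\{\xi_i^0\}$ at $t=0$. Let $\bar Y_t^\pm$ be the average of the $Y_{t,i}^\pm$ over $i$. Note that $L_n^\pm=\Gamma_n[\phi]$.

**Lemma 5.2.** *On $E_t$ and given $\mathcal G_t$, for each sign the variables $Y_{t,i}^\pm$ are i.i.d. with values in $[0,\widehat Z_t/Z_n]$, and*

$$
L_t^+\le\bar Y_t^+,\quad\mathbb E[\bar Y_t^+|\mathcal G_t]\le L_{t-1}^+,\qquad
L_t^-\ge\bar Y_t^-,\quad\mathbb E[\bar Y_t^-|\mathcal G_t]\ge L_{t-1}^- . \tag{5.4}
$$

*If $a\le1/6$ and $\beta\ge4nIa$, then $L_{-1}^+\le e^\beta\rho_n[\phi]$ and $L_{-1}^-\ge e^{-\beta}\rho_n[\phi]$.*

*Proof.* The pathwise inequalities hold because $\xi_i^t\in T_i$. For the conditional means with $t\ge1$, condition on $X_i$ and apply Lemma 5.1. The maximum over $T_i$ is bounded both by the sum over $T_i$ and by $Z_t/Z_n$. Then average over $X_i\sim\Psi_t$ using (5.2). For $t=0$ all four relations are equalities.

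We have $1+2\sinh a\le e^{2a}$, and $1-2\sinh a\ge e^{-3a}$ for $a\le1/6$. By (5.3) and $2\delta\le a$,

$$
\rho_{t-1}[\psi_{t-1}^+]\le e^{2Ia}\rho_t[\psi_t^+],\qquad
\rho_{t-1}[\psi_{t-1}^-]\ge e^{-4Ia}\rho_t[\psi_t^-].
$$

Iterating proves the last assertion. ∎

### 5.3. Accuracy with a trained surrogate

**Theorem 5.3.** *Suppose that the $W_t$ and $\zeta_t$ in Algorithm 1 are deterministic. Under Assumption 1, for every rule of training the surrogate,*

$$
h(\bar\rho^E,\rho)\le8\sqrt{\frac\Lambda m}+24NI\delta ,
$$

*where $\Lambda$ is computed from the exact loss.*

*Proof.* Use the prescribed design, with $n=N$, $\eta=0$, $a=2\delta$ and $\beta=8NI\delta$. Since $h\le2$, we may assume $\beta\le2/3$ and $m\ge\Lambda\ge N$.

We first dominate the algorithm by an exact sampler. Let $b=e^a/(1+2\sinh a)\le1$ and $\widetilde P_tu=bA_tu+(1-bA_t1)u$. This is a $\rho_t$-invariant Markov kernel, and $P_t^+\le(1+2\sinh a)\widetilde P_t$ because $A_t1\le1$. Put

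$$
\chi=(1+2\sinh a)^I,\qquad \widetilde Q_t=g_t\widetilde P_t^{\,I}.
$$

Then $\chi^{2N}\le e^\beta\le2$. Let $\widetilde S_t$ be given by (4.1) with $\widetilde Q_t$ in place of $Q_t$.

For bounded $u,u'\ge0$, expand $\Gamma_t[u]\Gamma_t[u']$. Bound the values of $u$ and $u'$ in the off-diagonal terms, and of $uu'$ in the diagonal terms, by their sums over the envelopes. Lemma 5.1 and (5.2) give

$$
\mathbb E\big[\Gamma_t[u]\Gamma_t[u']\,\big|\,\mathcal G_t\big]\le
\omega\chi^2\,\Gamma_{t-1}[\widetilde Q_tu]\,\Gamma_{t-1}[\widetilde Q_tu']
+\frac\chi m\,\Gamma_{t-1}[g_t]\,\Gamma_{t-1}[\widetilde Q_t(uu')].
$$

By induction, $\mathbb E(\Gamma_t[u]\Gamma_t[u'])\le\chi^{2t}\widetilde S_t(u,u')$.

Next, let $\widetilde\psi_t=\widetilde Q_{t+1}\cdots\widetilde Q_N1$. Then $\psi_t^\pm\le\chi^{N-t}\widetilde\psi_t$. Lemma 4.1 gives $\widetilde\psi_t\preceq_tr_{t,N}$ and $\widetilde Q_t(\widetilde\psi_t^2)\preceq_{t-1}g_tr_{t,N}^2$. For $t\ge1$, Lemma 5.1, (5.2) and Lemma 4.2 now yield

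$$
\begin{aligned}
\mathbb E(Y_{t,1}^\pm)^2
&\le\chi^{2(N-t)+1}\,\mathbb E\big(\Gamma_{t-1}[g_t]\,\Gamma_{t-1}[\widetilde Q_t(\widetilde\psi_t^2)]\big)\\
&\le\chi^{2N}\widetilde S_{t-1}\big(g_t,\widetilde Q_t(\widetilde\psi_t^2)\big)
\le2(\kappa_t+\Lambda/m).
\end{aligned}
$$

For $t=0$ the corresponding bound is $2\kappa_0$. The sums $D^\pm=\sum_{t=0}^N(\bar Y_t^\pm-\mathbb E[\bar Y_t^\pm|\mathcal G_t])$ have orthogonal terms, so

$$
\mathbb E(D^\pm)^2\le\frac{2\Lambda}m\Big(1+\frac Nm\Big)\le\frac{4\Lambda}m .
$$

Summing the increments of $L_t^\pm$ and using Lemma 5.2, we obtain

$$
e^{-\beta}\rho[\phi]+D^-\le\Gamma_N[\phi]\le e^\beta\rho[\phi]+D^+ .
$$

Given $|f|\le1$, apply this to $\phi_1=(1+f)/2$ and $\phi_2=1-\phi_1$. We have

$$
\bar\rho^E[\phi_1]-\rho[\phi_1]
=\bar\rho^E[\phi_2](\Gamma_N[\phi_1]-\rho[\phi_1])-\bar\rho^E[\phi_1](\Gamma_N[\phi_2]-\rho[\phi_2]).
$$

In absolute value this is at most $e^\beta-1$ plus the largest of the four variables $|D^\pm|$. Its $L^2$ norm is thus at most $e^\beta-1+4\sqrt{\Lambda/m}$. Multiply by 2 and use $2(e^\beta-1)\le3\beta$ for $\beta\le2/3$. ∎

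The comparison of Section 4 was applied to a kernel that the algorithm never runs, which is possible because it holds for all invariant kernels. The theorem also removes the need to restart the sampler after each refinement, as proposed in [23].

## 6. Adaptive step sizes and proposals

We now let $\zeta_t$ be any $\mathcal G_t$-measurable choice, and select $W_t$ by the backtracking rule of [23]. Fix $\theta,\tau\in(0,1)$. The effective sample size of weights $z_1,\dots,z_m$ is $(\sum_iz_i)^2/\sum_iz_i^2$. The rule sets

$$
\Delta_t=\theta^{j_t}(W-W_{t-1}),
$$

where $j_t\ge0$ is the least integer for which the weights $e^{-\Delta_t\bar l_i}$ have effective sample size greater than $\tau m$. Iteration $t$ is the last one exactly when $j_t=0$. Put $\nu=\theta\log(1/\tau)$.

**Assumption 2.** *We have $0\le l\le C_l$ for some $C_l>0$, and $\delta\le\nu/4$.*

Subtracting a constant from $l$ and all its approximations does not change the algorithm. We therefore take $\inf l=0$, so that $B=1/Z(W)$. Define

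$$
J=1+\frac{\log_+(2WC_l/\nu)}{\log(1/\theta)},\qquad
N_*=1+\Big\lfloor\frac{\log(4B)}\nu\Big\rfloor,\qquad
\sigma=\Big(2+\frac1\nu\Big)\frac Bm .
$$

The backtracking rule forces $\widehat Z_t$ to decrease geometrically along every run. This keeps the sampling noise from accumulating over the iterations.

**Lemma 6.1.** *Under Assumptions 1 and 2, the algorithm terminates and $j_t\le J-1$ for all $t$. Moreover, $\widehat Z_t\le e^{-\nu t}$ for $t<N$, and $\sum_{t=0}^N\widehat Z_t\le2+1/\nu$.*

*Proof.* Suppose $j_t\ge1$. The rejected increment $\Delta_t/\theta$ has weights proportional to $z_i=(y_i^t)^{1/\theta}\le1$, so

$$
\tau\ge\frac{(\sum_iz_i)^2}{m\sum_iz_i^2}\ge\frac1m\sum_iz_i .
$$

By Jensen's inequality, $m^{-1}\sum_iy_i^t\le\tau^\theta=e^{-\nu}$. Comparing with (5.1) gives $\Delta_tC_l\ge\nu-2\delta\ge\nu/2$. This proves termination and, since $\Delta_t\le\theta^{j_t}W$, the bound on $j_t$. It also gives $\widehat Z_t\le e^{-\nu t}$ for $t<N$. Finally, $\widehat Z_N\le1$ and $(1-e^{-\nu})^{-1}\le1+1/\nu$. ∎

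**Lemma 6.2.** *Under Assumptions 1 and 2, for every design, every $0\le\phi\le1$ and every $x>0$, each of the events*

$$
E_n\cap\Big\{\sqrt{\Gamma_n[\phi]}>\sqrt{L_{-1}^+}+\sqrt{\sigma x}\Big\},\qquad
E_n\cap\Big\{\sqrt{\Gamma_n[\phi]}<\sqrt{L_{-1}^-}-\sqrt{\sigma x}\Big\}
$$

*has probability at most $e^{-x}$.*

*Proof.* We use an exponential supermartingale of the kind familiar from branching processes. On $E_t$, put $z_t=\widehat Z_t/(mZ_n)$. Since $Z_n\ge1/B$, Lemma 6.1 gives $\sum_{s=0}^tz_s\le\sigma$.

Take $\lambda>-1/\sigma$. Below, $L$ and $Y$ carry the superscript $+$ if $\lambda\ge0$, and $-$ otherwise. Define the $\mathcal G_t$-measurable variables

$$
\lambda_{-1}=\lambda,\qquad\lambda_t=\frac\lambda{1+\lambda\sum_{s=0}^tz_s}.
$$

They satisfy $\lambda_tz_t<1$ and $\lambda_t/(1-\lambda_tz_t)=\lambda_{t-1}$.

Given $\mathcal G_t$, the variable $\bar Y_t$ is a sum of independent terms in $[0,z_t]$. Convexity, the inequality $e^u-1\le u/(1-u)$ for $u<1$, and (5.4) give, on $E_t$,

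$$
\mathbb E[e^{\lambda_tL_t}|\mathcal G_t]
\le\mathbb E[e^{\lambda_t\bar Y_t}|\mathcal G_t]
\le\exp\Big(\frac{e^{\lambda_tz_t}-1}{z_t}\,\mathbb E[\bar Y_t|\mathcal G_t]\Big)
\le e^{\lambda_{t-1}L_{t-1}} .
$$

We have $E_t\in\mathcal G_t$, $E_t\subseteq E_{t-1}$ and $\lambda_n\ge\lambda/(1+\lambda\sigma)$. Iterating therefore yields

$$
\mathbb E\Big[\mathbf 1_{E_n}\exp\Big(\frac{\lambda\,\Gamma_n[\phi]}{1+\lambda\sigma}\Big)\Big]\le e^{\lambda L_{-1}} .
$$

Apply Markov's inequality at a level $b>0$, with $1+\lambda\sigma=\sqrt{b/L_{-1}}$. This gives the bound $\exp(-(\sqrt b-\sqrt{L_{-1}})^2/\sigma)$ for the upper tail when $b>L_{-1}^+$, and for the lower tail when $b<L_{-1}^-$. If $L_{-1}^+=0$, let $\lambda\to\infty$ instead. The second event is empty when $L_{-1}^-\le\sigma x$. ∎

Let $\mathcal N(\eta)$ be the least size of a subset of $\mathcal Z$ such that every parameter is $\eta$-close to one of its elements.

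**Theorem 6.3.** *Let Assumptions 1 and 2 hold, let $\eta\ge0$ be such that $\mathcal N(\eta)<\infty$, and put $H=N_*\log(J\mathcal N(\eta))$. Then Algorithm 1 with backtracking satisfies*

$$
h(\bar\rho^E,\rho)\le6\sqrt{\Big(2+\frac1\nu\Big)\frac{B(H+3)}m}+12N_*I(2\delta+\eta)
$$

*for every rule of training the surrogate and every rule of choosing the proposals.*

*Proof.* Put $\beta=4N_*Ia$. The last term of the bound equals $3\beta$, so we may assume $\beta\le2/3$.

Fix a covering set of size $\mathcal N(\eta)$. Consider all lists $(j_t,\zeta_t^\circ)_{t\le n}$ with $n\le N_*$, $0\le j_t\le J-1$ and $\zeta_t^\circ$ in the covering set, such that $j_t\ge1$ for $t<n$ and either $j_n=0$ or $n=N_*$. Each list defines a design. No list is a proper prefix of another, so there are at most $e^H$ of them. By Lemma 6.1, every run belongs to the event $E_n$ of one of these designs, with $n=\min(N,N_*)$.

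Given $|f|\le1$, let $\phi_1=(1+f)/2$ and $\phi_2=1-\phi_1$. For a design that the run follows, define vectors in $\mathbb R^2$ by

$$
v=\big(\sqrt{\Gamma_n[\phi_1]},\sqrt{\Gamma_n[\phi_2]}\big),\qquad
v^\circ=\big(\sqrt{\rho_n[\phi_1]},\sqrt{\rho_n[\phi_2]}\big).
$$

Note that $|v^\circ|=1$. Apply Lemma 6.2 at level $H+x$ to both functions and all the designs, and use the last assertion of Lemma 5.2. Outside an event of probability at most $4e^{-x}$,

$$
|v-v^\circ|\le u(x):=e^{\beta/2}-1+\sqrt{2\sigma(H+x)} .
$$

Suppose that this holds and that $u(x)\le1/2$. Then

$$
\widehat Z_n=Z_n|v|^2\ge\frac1{4B}>e^{-\nu N_*}.
$$

By Lemma 6.1 this excludes $N>N_*$. Hence $n=N$ and $\rho_n=\rho$. With $\hat v=v/|v|$,

$$
|\bar\rho^E[\phi_1]-\rho[\phi_1]|
=|\hat v_1v_2^\circ-\hat v_2v_1^\circ|\,|\hat v_1v_2^\circ+\hat v_2v_1^\circ|\le|v-v^\circ| .
$$

Indeed, the first factor is the distance from $v^\circ$ to the line spanned by $v$, and the second is at most one. Thus $|\bar\rho^E[f]-\rho[f]|\le2u(x)$. If instead $u(x)>1/2$, this error is at most $2<4u(x)$.

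Since $4(e^{\beta/2}-1)\le3\beta$, we have shown for all $x>0$ that

$$
\mathbb P\Big(|\bar\rho^E[f]-\rho[f]|>3\beta+\sqrt{32\sigma(H+x)}\Big)\le4e^{-x}. \tag{6.1}
$$

Integrating gives $\mathbb E(|\bar\rho^E[f]-\rho[f]|-3\beta)_+^2\le32\sigma(H+1+\log4)$. Minkowski's inequality completes the proof. ∎

Consider now the proposal used in [18, 23]. For a fixed $\gamma\in[0,1)$, it draws the coordinates of $y$ independently, with $y_k$ Gaussian of mean $\mu_k+\gamma(x_k-\mu_k)$ and variance $(1-\gamma^2)\Sigma_k$. Here $\mu_k$ and $\Sigma_k$ are the weighted mean and variance of the particles. Suppose that $\Xi\subseteq[0,1]^M$ and that the $\Sigma_k$ are kept above a floor $\Sigma_{\min}\in(0,1]$.

**Corollary 6.4.** *Let $G=((1-\gamma^2)\Sigma_{\min}^2)^{-1}$. For this proposal, under Assumptions 1 and 2,*

$$
h(\bar\rho^E,\rho)\le6\sqrt{\Big(2+\frac1\nu\Big)\frac{B(H'+3)}m}+\frac{12}m+24N_*I\delta ,
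$$

*where $H'=N_*\big(\log J+2M\log(1+2MGmN_*I)\big)$.*

*Proof.* For $x,y\in\Xi$, $\mu_k\in[0,1]$ and $\Sigma_k\in[\Sigma_{\min},1]$, each of the $2M$ partial derivatives of $\log q_\zeta(x,y)$ with respect to $\zeta=(\mu,\Sigma)$ is at most $G$ in absolute value. A grid of spacing $\eta/(2MG)$ therefore gives $\mathcal N(\eta)\le(1+2MG/\eta)^{2M}$. Take $\eta=1/(mN_*I)$. ∎

The grid is used only in the proof. For fixed $\theta$ and $\tau$, the error of the adaptive method is thus at most $\sqrt{MB/m}+IW\varepsilon$, up to constants and logarithmic factors.

## 7. Examples

### 7.1. A Gaussian problem

Let $\rho_0$ be standard Gaussian on $\mathbb R^M$ and $l(\xi)=|\xi|^2/2$. The loss is unbounded, so (1.1) does not apply. Here $Z(w)=(1+w)^{-M/2}$, and $\kappa_s\le((1+W)/(1+W_s))^{M/2}$. The schedule $1+W_s=2^s$ gives

$$
\Lambda\le\frac{(1+W)^{M/2}}{1-2^{-M/2}} .
$$

Also $\kappa_0/B=((1+W)/(1+2W))^{M/2}$. The second moments in Theorem 4.3 can therefore be exponentially smaller, in the dimension, than the corresponding suprema.

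### 7.2. A narrow minimum

The remaining examples show that each of $B$, $I$ and the complexity of the proposals must appear in Theorem 6.3.

Take the uniform prior on $[0,1]$, $l=\mathbf 1_{(p,1]}$ and $W=\log(1/p)$, with exact loss values. Then $1/(2p)\le B\le1/p$, and $[0,p]$ has posterior mass at least $1/2$. Suppose that the proposal densities are bounded by $1/(4Ip)$, as they are in Corollary 6.4 for small $p$.

If $m\le B/2$, then with probability at least $1/2$ no initial particle lies in $[0,p]$. In that case the weights are equal and the run stops after one iteration. Each particle then ends in $[0,p]$ with probability at most $1/4$. Testing with $f=2\mathbf 1_{[0,p]}-1$ gives $h^2\ge1/8$. Hence order $B$ particles are necessary.

### 7.3. A surrogate that changes at every move

Take the uniform prior on $\{0,1\}$, $l=0$, and the proposal that flips the state. Use exact values in step 1, so that $N=1$. Before each move, call a state *bad* if accepting all remaining flips would take it to 0. Let the surrogate equal $-\delta/W$ at the bad state and $\delta/W$ at the other.

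A bad particle stays bad with probability $e^{-2\delta}$, and no other particle becomes bad. Each particle therefore ends at 0 with probability $e^{-2I\delta}/2$. Thus $h\ge1-e^{-2I\delta}$ for every $m$. Under Assumption 1 alone, the bias can be of order $\min(1,I\delta)$.

### 7.4. Proposals fitted to the particles

Take the uniform prior on $\{-1,1\}^d$, with $l=0$, $\delta=0$ and $I=1$. Let proposal $\zeta\in\{1,\dots,d\}$ exchange coordinates $1$ and $\zeta$, and choose the coordinate with the largest empirical mean. Every proposal is accepted.

The bias for $f(\xi)=\xi_1$ is then the expected maximum of $d$ independent sample means. By the central limit theorem, $\liminf_m\sqrt m\,h\ge c\sqrt{\log d}$ for a universal $c>0$. Here $B=1$ and $\mathcal N(0)=d$, so the factor $\sqrt{\log\mathcal N}$ cannot be removed.

## 8. Conclusion

When the mutation kernels are only known to be invariant, the worst-case sampling error of SMC for the Gibbs posterior is $\sqrt{\Lambda/m}$, within a factor of two as $m\to\infty$. The same rate holds for a surrogate trained on the particles, with a bias controlled by its accuracy at the evaluated points. A finite-sample bound persists when the step sizes and proposals are adapted as well.

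We have not shown that the factor $N$ in the bias of Theorem 5.3, or the logarithmic factor $N_*$ in Theorem 6.3, is necessary. It also remains to determine how far $B$ can be reduced for the fully adaptive method when the kernels mix well.
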